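\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\w{\omega}
\def\R{\mathbb{R}}
\def\T{\mathcal{T}}

\begin{document}

\title{Existence of the strong core in divisible housing and matching markets with strictly concave or generic linear utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the strong core is nonempty in divisible Shapley-Scarf markets, where each object has one owner and an agent may own several objects, and in two-sided time-sharing markets, provided that each agent's utility is strictly concave or is linear with generic coefficients. In particular, for almost all additive von Neumann-Morgenstern utilities, multi-object housing markets and marriage markets have a lottery that no coalition can weakly block ex ante. This holds although competitive equilibrium may fail to exist. The result follows from a strengthening of Scarf's theorem: every balanced economy with polyhedral feasible sets and linear or strictly concave utilities has a Pareto efficient allocation that is immune to every weak block whose unaffected members can be compelled to take part. Existence of the strong core can fail if ownership is shared or if linear utilities have ties. With ties, even the object-by-object extension of Zhang's rectified strong core can be empty.
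\end{abstract}

\section{Introduction}\label{section:intro}

The general existence theory for the core, which begins with \citet{scarf}, concerns the \textit{weak core}: no coalition can make all of its members better off. The \textit{strong core} also rules out deviations that benefit some members and harm none. When a gain can always be shared, the two agree. In markets without money they differ, because an agent who already holds what he wants cannot be paid. The classical existence results for the strong core in such markets are algorithmic. Under strict preferences, deferred acceptance finds a strong core allocation of the marriage market \citep{gs}, and top trading cycles (TTC) finds one of the housing market \citep{ss,rp}. This paper proves that existence survives when agents may own many objects and may trade probabilities or time shares. The role of strict preferences is played by utilities that are strictly concave, or linear and generic.

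Neither algorithms of this kind nor prices give the result. The algorithms use only rankings. Yet if two agents rank three objects in the same way, and one owns the middle object while the other owns the best and the worst, both may gain by exchanging the middle object for a lottery over the other two. Prices fail because agents can be satiated. As \citet{hz} observed, a market for probability shares with endowments need not have a competitive equilibrium. The remedies in the literature pass the unspent income of satiated agents to others, and thereby give up the strong core.

Our starting point is \citet{zhang}, who studies the indivisible housing market with indifferences. His \textit{rectified strong core} admits an unaffected agent to a blocking coalition only if the coalition owns that agent's whole indifference class, and he proves that it is nonempty. One of his justifications is a \textit{compellability} argument. Under strict preferences, an unaffected member who matters to a block depends on a better-off member through a chain of endowments, and so can be made to join. Zhang asks what becomes of his approach in two-sided markets and general exchange economies. We show that compellability can be turned into a general existence principle.

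Call a group of agents \textit{free} in a block if two things hold. The group cannot gain at the expense of the other agents. Moreover, it can keep its welfare by dividing its time among coalitions, the blocking one included, without needing any outsider all the time. A block is \textit{compelling} if no group that meets the blocking coalition is free. Every strong block is compelling. Our first result is that every balanced economy with polyhedral feasible sets and linear or strictly concave utilities has a Pareto efficient allocation with no compelling block (Theorem~\ref{theorem:general}). Ties and satiation are allowed.

Our main result applies this to divisible housing markets in which each object has one owner, and to two-sided time-sharing markets. If each utility is strictly concave or is linear with generic coefficients, a free group trades only within itself and can be deleted from the block. Every minimal block is therefore compelling, and \textit{the strong core is nonempty} (Theorem~\ref{theorem:markets}). With strictly concave utilities, the same holds in markets for multilateral projects (Proposition~\ref{prop:projects}).

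Neither the assumption on ownership nor the one on utilities can simply be dropped. With at least three agents and two objects, all of one category, single ownership is necessary as well as sufficient for existence at all strictly concave profiles (Proposition~\ref{prop:shared}). With linear utilities and ties, there is a market in which even Zhang's condition, applied object by object, leaves no allocation unblocked (Proposition~\ref{prop:ties}).

The difficulty in proving Theorem~\ref{theorem:general} is that weak blocking is not an open condition: a deviation that blocks an allocation may harm its unaffected members at nearby allocations. We nevertheless use each block on a small neighborhood, and keep track of the resulting errors. The errors of different blocks can have very different orders of magnitude. At a fixed point we single out one block whose error dominates those that matter, and follow the chain of compulsion until it reaches an agent whose gain is too large to be offset. The generic part of Theorem~\ref{theorem:markets} rests on a separate rank argument on the graph of trades.

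Section~\ref{section:prelim} sets up the model. Section~\ref{section:compelled} presents the general theorem, Section~\ref{section:markets} derives the existence of the strong core, and Section~\ref{section:limits} examines the assumptions. Section~\ref{section:conclusion} concludes. The longer proofs are in the appendix.

\paragraph{Related literature}

The closest existence result is that of \citet{blxz} for one-sided matching with endowments and linear utilities. Building on the dividend equilibria of \citet{ad} and \citet{mc}, they prove that an equilibrium with lexicographic prices exists and lies in the rejective core of \citet{konovalov}. In a rejecting coalition, every member who contributes his endowment must gain strictly, so the rejective core does not control weak blocks. Their theorem allows ties and shared ownership, under which the strong core can be empty. Theorem~\ref{theorem:markets} obtains the strong core itself under single ownership and generic utilities, and also covers strictly concave utilities and two-sided markets. \citet{yz} study shared ownership with ordinal preferences, and find that the weak core is nonempty while the strong core may be empty. \citet{manjunath} studies two-sided time sharing by means of prices.

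With several indivisible objects per agent, even the weak core can be empty \citep{kqw}. Positive results are known on special domains, for the weak core \citep{egl} and, under lexicographic preferences, for the strong core \citep{sax}. We know of no earlier result that gives the strong core on either of the domains of Theorem~\ref{theorem:markets}.

The idea of compelling an unaffected agent is due to \citet{zhang}, who draws on the exclusion rights of \citet{bk}. Our theorems concern divisible allocations and do not contain his theorem on indivisible ones. Dependence among agents also appears in the partnered core of \citet{rw}, which refines the weak core in a different direction. The fixed-point map in Appendix~\ref{appendix:general} starts from a known construction, in which one averages blocking plans and examines the agent who appears in them most heavily; see \citet{border} and \citet{florenzano} for core existence proofs in the space of allocations. Those proofs rely on the openness of strong blocking.

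\section{Preliminaries}\label{section:prelim}

\subsection{Balanced economies}

An \textbf{economy} has a set $I$ of $n$ agents. Agent $i$ has a polytope $X_i$ of bundles and a continuous utility function $u_i:X_i\to\R$. \textit{Throughout, each $u_i$ is either linear (up to a constant) or strictly concave.} A \textbf{coalition}, or group, is a nonempty subset of $I$. Each coalition $C$ has a nonempty polytope $F(C)\subseteq\prod_{i\in C}X_i$ of \textbf{plans}, and each agent has an endowment $\w_i\in F(\{i\})$. The elements of $X=F(I)$ are the \textbf{allocations}. For a plan $y$ we write $u_i(y)$ for $u_i(y_i)$.

A \textbf{schedule} is a finite family $(\alpha_k,C_k,y^k)_k$, with $\alpha_k>0$ and $y^k\in F(C_k)$, in which the \textbf{load} $m_i=\sum_{k:\,i\in C_k}\alpha_k$ of each agent is at most one. Coalition $C_k$ carries out $y^k$ for a fraction $\alpha_k$ of the time, and agent $i$ consumes his endowment during his \textbf{idle time} $1-m_i$. The \textbf{outcome} $\bar x$ of the schedule is given by
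\[
\bar x_i=\sum_{k:\,i\in C_k}\alpha_k y^k_i+(1-m_i)\,\w_i .
\]
The economy is \textbf{balanced} if the outcome of every schedule is an allocation.

\subsection{Strong core and weak core}

\begin{definition}
A pair $(C,y)$ with $y\in F(C)$ \textbf{weakly blocks} an allocation $x$ if $u_i(y)\ge u_i(x)$ for all $i\in C$, with at least one strict inequality. It \textbf{strongly blocks} $x$ if all the inequalities are strict. The \textbf{strong core} is the set of allocations with no weak block, and the \textbf{weak core} is the set of allocations with no strong block.
\end{definition}

A member of $C$ is \textbf{better off} if his inequality is strict, and \textbf{unaffected} otherwise. For a group $K$, an allocation $x'$ is a \textbf{$K$-improvement} on $x$ if $u_j(x')\ge u_j(x)$ for all $j\in K$, with at least one strict inequality. Agents outside $K$ may be harmed. An allocation is \textbf{$K$-efficient} if it has no $K$-improvement. Thus $I$-efficiency is Pareto efficiency.

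\section{The compelled core}\label{section:compelled}

\subsection{Definition and existence}

\begin{definition}\label{definition:free}
Let $(C,y)$ weakly block $x$. A group $K$ with $K\cap C\neq\emptyset$ is \textbf{free} in this block if
\begin{enumerate}
\item $x$ is $K$-efficient;
\item there is a schedule containing $(C,y)$ in which every member of $K$ has load one, every other agent has load less than one, and $u_j(y^k)\ge u_j(x)$ whenever $j\in K\cap C_k$.
\end{enumerate}
The block is \textbf{compelling} if no group is free in it. The \textbf{compelled core} is the set of Pareto efficient allocations with no compelling block.
\end{definition}

By condition (1), outsiders have nothing to offer a free group. By condition (2), none of them is needed by it full time. The first lemma shows that only unaffected members can belong to such a group.

\begin{lemma}\label{lemma:free}
In a balanced economy, let $K$ be free in a block of $x$, and let $\bar x$ be the outcome of a schedule as in Definition~\ref{definition:free}. Whenever $j\in K\cap C_k$, we have $u_j(y^k)=u_j(\bar x)=u_j(x)$. If $u_j$ is strictly concave, we also have $y^k_j=\bar x_j$.
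\end{lemma}

\begin{proof}
For $j\in K$, concavity gives $u_j(\bar x)\ge\sum_{k:\,j\in C_k}\alpha_ku_j(y^k)\ge u_j(x)$. Since $\bar x$ is an allocation and $x$ is $K$-efficient, both inequalities are equalities.
\end{proof}

\begin{example}\label{example:compel}
Agents $1,2,3$ own one unit of $a,b,c$ respectively and consume lotteries, with linear utilities. Agent $1$ ranks $b$ above $c$ above $a$. The unique favorite of $2$ is $a$, and that of $3$ is $b$. The allocation $x=(c,a,b)$ is Pareto efficient and belongs to the weak core, but $\{1,2\}$ weakly blocks it by exchanging endowments.

This block is compelling. By Lemma~\ref{lemma:free}, a free group would contain $2$ but not $1$. However, every plan that preserves the welfare of $2$ involves $1$, so $1$ would have load one. If instead $2$ is indifferent between $a$ and $c$, then $\{2\}$ is free: he can trade with $1$ half of the time and with $3$ the other half.
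\end{example}

\begin{theorem}\label{theorem:general}
In every balanced economy, with each utility linear or strictly concave, the compelled core is nonempty. It contains the strong core and is contained in the weak core.
\end{theorem}

The first inclusion is immediate. The second holds because, by Lemma~\ref{lemma:free}, every strong block is compelling. Nonemptiness is proved in Appendix~\ref{appendix:general}.

\subsection{A sufficient condition for a nonempty strong core}

Call a balanced economy \textbf{separable} if, whenever a group $K$ is free in a block $(C,y)$, the restriction of $y$ to $C\setminus K$ is a plan of $C\setminus K$.

\begin{corollary}\label{corollary:separable}
In a separable balanced economy, the strong core equals the compelled core and is nonempty.
\end{corollary}

\begin{proof}
Suppose that $x$ is weakly blocked, and choose a block $(C,y)$ with $|C|$ minimal. If a group $K$ were free in it, then $C\setminus K$ would contain all better-off members by Lemma~\ref{lemma:free}, and would block $x$ by separability. So the block is compelling. Now apply Theorem~\ref{theorem:general}.
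\end{proof}

\section{The strong core of divisible markets}\label{section:markets}

\subsection{Housing markets and two-sided markets}

In a \textbf{housing market}, a finite set of divisible objects is partitioned into one or more categories. Each object has a positive supply and \textit{a single owner}, and each agent owns at least one object. A bundle for an agent is a nonnegative vector of quantities whose total in each category equals the total that he owns in that category. A plan of a coalition is a redistribution of its members' objects into such bundles.

In a \textbf{two-sided market}, the agents are divided into two sides, and each has a positive amount of time. A bundle divides an agent's time among the agents on the other side and staying alone. In a plan of a coalition, members spend no time with nonmembers, and the time that $i$ spends with $j$ equals the time that $j$ spends with $i$. An agent's endowment is to stay alone.

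Let $L\subseteq I$ be the set of agents with linear utilities. Let $c$ be the vector of all their utility coefficients, one for each object or partner (including staying alone) that they can receive.

\begin{theorem}\label{theorem:markets}
Fix a housing market or a two-sided market, and a set $L\subseteq I$. There is a nonzero polynomial $P$ with the following property. If the agents in $L$ have linear utilities with $P(c)\neq0$, and the other agents have arbitrary continuous strictly concave utilities, then the strong core is nonempty and equals the compelled core.

In particular, the strong core is nonempty for every profile of strictly concave utilities, and for an open set of full measure of profiles of linear utilities.
\end{theorem}

The proof is in Appendix~\ref{appendix:markets}. The polynomial does not depend on the supplies or the amounts of time.

When supplies and amounts of time are integers, the plans of a coalition are exactly the expectations of lotteries over its integral plans, because bipartite flow polytopes have integral vertices. Linear utilities are then additive von Neumann-Morgenstern utilities. So, for almost all such utilities, there is a lottery that no coalition can weakly block with a lottery of its own. This applies to housing markets with several objects per agent, to the multiple-type markets of \citet{kqw}, and to marriage and college admissions markets. In the special case of linear utilities and one unit of one object per agent, TTC already supplies such an allocation.

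The next example shows why the usual proof by prices is unavailable.

\begin{example}\label{example:prices}
Agent $1$ owns two units of $a$ and agent $2$ owns one unit of $b$, in the same category. Utilities are linear, and each agent strictly prefers the other's object. If $p_b\le p_a$, agent $1$ demands two units of $b$. If $p_b>p_a$, he can afford only his endowment, while $2$ demands $a$. So there is no competitive equilibrium.

Now duplicate both agents, so that each object has two owners. Either copy of $1$, together with both copies of $2$, can give all three their best bundles. A strong core allocation would thus give two units of $b$ to each copy of $1$, which is impossible. Hence no argument that survives replication, as the budget argument does, can prove Theorem~\ref{theorem:markets}.
\end{example}

\subsection{Multilateral projects}

In a \textbf{project market} there are finitely many projects, each with a nonempty set of participants. A bundle for $i$ lists the intensities of the projects in which he participates, and $X_i$ is any polytope of nonnegative vectors containing $\w_i=0$. A plan of $C$ gives each project one intensity, equal to zero if the project has a participant outside $C$, such that every $i\in C$ obtains a bundle in $X_i$. Time-sharing versions of the roommates problem and of hedonic coalition formation are special cases.

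\begin{proposition}\label{prop:projects}
Every project market with strictly concave utilities has a nonempty strong core.
\end{proposition}

\begin{proof}
The market is balanced because each $X_i$ is convex and contains $0$. Let $K$ be free in $(C,y)$, and consider a project that has positive intensity in $y$ and a participant $j\in K$. By Lemma~\ref{lemma:free}, it has the same intensity in every plan of the schedule that involves $j$. All its participants therefore have load one and belong to $K$. So the market is separable, and Corollary~\ref{corollary:separable} applies.
\end{proof}

\section{Tightness of the assumptions}\label{section:limits}

\subsection{Shared ownership}

Consider a housing market with one category, but allow the endowments to be arbitrary nonzero, nonnegative vectors, so that an object may have several owners.

\begin{proposition}\label{prop:shared}
Suppose that there are at least three agents and at least two objects. The strong core is nonempty for every profile of strictly concave utilities if and only if every object has a single owner.
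\end{proposition}

\subsection{Ties and the rectified strong core}

Ties can empty the strong core, as they do in the indivisible model. There, the condition of \citet{zhang} restores existence. For linear utilities, its object-by-object extension reads as follows: an unaffected agent may join a blocking coalition only if the coalition owns every object that he values equally with some object in his current bundle. In divisible markets this is no longer enough.

\begin{proposition}\label{prop:ties}
There is a housing market with one category, single owners, integer supplies and linear utilities in which every allocation has a weak block that satisfies this condition.
\end{proposition}

Both propositions are proved in Appendix~\ref{appendix:limits}. In the market of Proposition~\ref{prop:ties}, competition between two sellers forces one of them to serve a buyer without any gain. That seller is then content to drop the buyer, which benefits his own suppliers. The compelled core of this market is nonempty by Theorem~\ref{theorem:general}.

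\section{Conclusion}\label{section:conclusion}

In balanced economies with polyhedral feasible sets and linear or strictly concave utilities, unaffected agents can be admitted to blocking coalitions without losing existence, provided that they can be compelled. In single-owner housing markets and in two-sided markets, with strictly concave or generic linear utilities, every minimal block meets this requirement. The strong core of these markets is therefore nonempty.

Three questions remain. We do not know whether genericity can be weakened to the absence of ties. Our rank argument uses a bipartite graph, so it does not settle project markets with generic linear utilities. Finally, the proof uses Brouwer's theorem and does not provide an efficient algorithm.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{theorem:general}}\label{appendix:general}

Rescale the utilities to take values in $[0,1]$. Let $D$ be the dimension of $X$, and put $A=2^n+D+1$. We first show that improvements can be chosen continuously.

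\begin{lemma}\label{lemma:improve}
For every group $K$ there is a continuous map $\zeta^K:X\to X$ such that $u_j(\zeta^K(x))\ge u_j(x)$ for all $x\in X$ and $j\in K$, and such that
\[
G_K(x):=\sum_{j\in K}\big[u_j(\zeta^K(x))-u_j(x)\big]
\]
is positive whenever $x$ is not $K$-efficient.
\end{lemma}

\begin{proof}
Let $z$ be a $K$-improvement on $x$, and put $h=(z-x)/2$. We claim that $x'+h$ is a $K$-improvement on $x'$ for all $x'\in X$ near $x$.

Consider a defining inequality of the polytope $X$. If it is slack at $x+h$, it remains slack nearby. If it is tight at the midpoint $x+h$, it is tight at $x$ and at $z$, so translation by $h$ does not affect it. Hence $x'+h\in X$. Next let $j\in K$. If $u_j$ is linear or $h_j=0$, then $u_j(x'+h)-u_j(x')$ is the constant $(u_j(z)-u_j(x))/2$. Otherwise strict concavity gives $u_j(x+h)>u_j(x)$, and this persists nearby. The claim follows.

Cover the allocations that are not $K$-efficient by countably many relatively open balls $N_1,N_2,\ldots$ on which the claim holds, with vectors $h^1,h^2,\ldots$. Let $\rho_s:X\to[0,1]$ be continuous and positive exactly on $N_s$, and set
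\[
\zeta^K(x)=x+\sum_{s\ge1}2^{-s}\rho_s(x)\,h^s .
\]
The series converges uniformly. Its value is a countable convex combination of $x$ and the points $x+h^s$ with $x\in N_s$, each of which has positive weight. Concavity gives the result.
\end{proof}

We now show that some allocation has no compelling block. Suppose to the contrary that every allocation has one.

\paragraph{Step 1: local constants.}
Fix $x\in X$, a compelling block $(C,y)$ of $x$, and a better-off member $g\in C$.

Let $K$ be a group that meets $C$ and for which $x$ is $K$-efficient. Let $\T_K$ be the set of coalitions $S$ that have a plan giving every $j\in S\cap K$ at least $u_j(x)$. It contains $C$ and all coalitions disjoint from $K$. For $w\in\R_+^{\T_K}$ put $m_i(w)=\sum_{S\ni i}w_S$, and define
\[
Q_K=\{w\in\R_+^{\T_K}: m_i(w)\le1\text{ for all }i\in I\},\qquad
\psi_K(w)=\sum_{j\in K}\big(1-m_j(w)\big).
\]
Consider the nonnegative affine functions $w_C$ and $1-m_i(w)$, $i\notin K$, on the polytope $Q_K$. At least one of them, call it $\phi_K$, vanishes wherever $\psi_K$ does. Otherwise, by averaging, we would find $w\in Q_K$ with $\psi_K(w)=0$ at which all of them are positive. Using the plan $y$ for $C$, this $w$ would give a schedule showing that $K$ is free. Since $Q_K$ has finitely many vertices, $\theta\phi_K\le\psi_K$ on $Q_K$ for all small $\theta>0$.

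Using also the compactness of the sets $F(S)$, we can choose $\theta\in(0,1]$ such that:
\begin{itemize}
\item[(a)] $u_g(y)\ge u_g(x)+2\theta$;
\item[(b)] $G_K(x)\ge2\theta$ for every group $K$ for which $x$ is not $K$-efficient;
\item[(c)] if $K$ meets $C$ and $x$ is $K$-efficient, then $\theta\phi_K\le\psi_K$ on $Q_K$, and every plan of every $S\notin\T_K$ gives some $j\in S\cap K$ at most $u_j(x)-2\theta$.
\end{itemize}
Put
\[
B=nA/\theta^2,\qquad r=\tfrac12B^{-n}\le\theta .
\]
Let $N_x$ be an open neighborhood of $x$ in $X$ on which each $u_j$ is within $r$ of $u_j(x)$ and each $G_K$ is within $\theta$ of $G_K(x)$. The objects $C,y,g,\theta,B,r$ all depend on $x$.

\paragraph{Step 2: a fixed point.}
The sets $N_x$ cover $X$. Triangulate $X$ so finely that the star of each vertex $k$ lies in one of them, say $N_{x^k}$. Let $C_k,y^k,r_k$ be the objects attached to $x^k$ in Step~1. Let $a_k(x)$ be the barycentric coordinate of $x$ at $k$. These coordinates are continuous, and at most $D+1$ of them are positive at any point. Define
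\[
\alpha_k(x)=\frac{a_k(x)}{\max_{i\in I}\sum_{l:\,i\in C_l}a_l(x)} .
\]
The triples $(\alpha_k(x),C_k,y^k)$ with $\alpha_k(x)>0$ form a schedule in which some agent has load one. Let $\bar x(x)\in X$ be its outcome and $d_i(x)$ the idle time of $i$. For each group $K\neq I$ put $\beta_K(x)=\min_{i\notin K}d_i(x)$, and define
\[
f(x)=\frac{\bar x(x)+\sum_{K\ne I}\beta_K(x)\,\zeta^K(x)}{1+\sum_{K\ne I}\beta_K(x)} .
\]
In words, a group may gain at the expense of outsiders to the extent that all of them are idle. The map $f:X\to X$ is continuous, so it has a fixed point $x^*$. From now on $\alpha_k,d_i,\beta_K$ are evaluated at $x^*$, and $k$ ranges over the at most $D+1$ vertices with $\alpha_k>0$. For each of them $x^*\in N_{x^k}$, and so
\begin{equation}\label{eq:error}
u_j(y^k)\ge u_j(x^k)\ge u_j(x^*)-r_k\qquad\text{for all }j\in C_k .
\end{equation}

Apply the concavity of $u_j$ to $x^*=f(x^*)$. This gives
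\[
0\ge\sum_{k:\,j\in C_k}\alpha_k\big[u_j(y^k)-u_j(x^*)\big]+d_j\big[u_j(\w_j)-u_j(x^*)\big]+\sum_{K\neq I}\beta_K\big[u_j(\zeta^K(x^*))-u_j(x^*)\big].
\]
Every bracket is at least $-1$, and $\beta_K\le d_j$ when $j\notin K$. Therefore
\begin{multline}\label{eq:main}
\sum_{k:\,j\in C_k}\alpha_k\big[u_j(y^k)-u_j(x^*)+r_k\big]+\sum_{K\ne I:\,j\in K}\beta_K\big[u_j(\zeta^K(x^*))-u_j(x^*)\big]\\
\le 2^nd_j+\sum_{k:\,j\in C_k}\alpha_kr_k .
\end{multline}
By \eqref{eq:error} and Lemma~\ref{lemma:improve}, every term on the left is nonnegative.

\paragraph{Step 3: the dominant block.}
Call $k$ \textit{anchored} if some $j\in C_k$ has $d_j\le\alpha_kr_k$. Such a $k$ exists, because some agent has load one. Choose an anchored $k^*$ that maximizes $\alpha_kr_k$. Write $x=x^{k^*}$ and $\alpha=\alpha_{k^*}$, let all the notation of Step~1 refer to this $x$, and put $\varepsilon=\alpha r>0$.

Suppose that $\eta\ge\varepsilon$ and $d_j\le\eta$. If $j\in C_k$, then either $k$ is anchored and $\alpha_kr_k\le\varepsilon$, or $\alpha_kr_k<d_j$. Hence, for such $j$ and $\eta$,
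\begin{equation}\label{eq:small}
\alpha_kr_k\le\eta\text{ whenever }j\in C_k,\quad\text{and each term on the left of \eqref{eq:main} is at most }A\eta .
\end{equation}

\paragraph{Step 4: the chain of compulsion.}

\begin{claim}\label{claim:chain}
Let $K$ meet $C$, let $\eta\ge\varepsilon$, and suppose that $d_j\le\eta$ for all $j\in K$. Then $\alpha\le B\eta$, or some $i\notin K$ has $d_i\le B\eta$.
\end{claim}

\begin{proof}
\textit{Case 1: $g\in K$.} By (a), the term of $k^*$ in inequality \eqref{eq:main} for $g$ is at least $2\theta\alpha$. By \eqref{eq:small}, $\alpha\le A\eta/\theta\le B\eta$.

\textit{Case 2: $g\notin K$ and $x$ is not $K$-efficient.} Here $K\neq I$, and $G_K(x^*)\ge\theta$ by (b). Summing the terms of $K$ in \eqref{eq:main} over $j\in K$ and using \eqref{eq:small}, we get $\beta_K\theta\le nA\eta$. So $\min_{i\notin K}d_i=\beta_K\le B\eta$.

\textit{Case 3: $g\notin K$ and $x$ is $K$-efficient.} Consider any $k$ with $C_k\notin\T_K$. By (c), some $j\in C_k\cap K$ has $u_j(y^k)\le u_j(x)-2\theta\le u_j(x^*)-\theta$. Then $r_k\ge\theta$ by \eqref{eq:error}, and $\alpha_k\le\eta/\theta$ by \eqref{eq:small}. Discard these at most $D+1$ indices, and put $w_S=\sum_{k:\,C_k=S}\alpha_k$ for $S\in\T_K$. Then $w\in Q_K$ and
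\[
\psi_K(w)\le n\big(\eta+(D+1)\eta/\theta\big)\le nA\eta/\theta .
\]
By (c), $\phi_K(w)\le B\eta$. Since $w_C\ge\alpha$ and $1-m_i(w)\ge d_i$ for every $i$, the claim follows.
\end{proof}

Because $k^*$ is anchored, some $j_1\in C$ has $d_{j_1}\le\varepsilon$. Start with $K=\{j_1\}$ and $\eta=\varepsilon$. Each application of Claim~\ref{claim:chain} either bounds $\alpha$, or adds an agent to $K$ and replaces $\eta$ by $B\eta$. The latter can happen at most $n-1$ times. Hence
\[
\alpha\le B^n\varepsilon=B^nr\,\alpha=\alpha/2,
\]
which contradicts $\alpha>0$. So some allocation has no compelling block.

\paragraph{Step 5: Pareto efficiency.}
Let $x$ have no compelling block. Let $x'$ maximize $\sum_iu_i$ among the allocations that give every $i$ at least $u_i(x)$. Then $x'$ is Pareto efficient. Any weak block $(C,y)$ of $x'$ also blocks $x$, so some group $K$ is free in it as a block of $x$. Since $x$ is $K$-efficient, $u_j(x')=u_j(x)$ for all $j\in K$. The two conditions of Definition~\ref{definition:free} depend on $x$ only through these utilities, so $K$ is also free in $(C,y)$ as a block of $x'$. Thus $x'$ belongs to the compelled core. \qed

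\section{Proof of Theorem~\ref{theorem:markets}}\label{appendix:markets}

By Corollary~\ref{corollary:separable}, it suffices to show that the market is balanced, and that it is separable when $P(c)\ne0$.

\paragraph{Step 1: a common representation.}
We describe both markets by a bipartite graph in which each node $v$ belongs to one agent and has a capacity $q_v>0$.
\begin{itemize}
\item In a housing market, an agent has a \textit{demand node} for each category in which he owns something, with capacity equal to the total he owns there. Each object is a \textit{supply node} that belongs to its owner, with capacity equal to its supply. Every demand node is joined to every supply node of the same category.
\item In a two-sided market, an agent has one demand node and one supply node, both with capacity equal to his amount of time. The edge between them represents staying alone. The remaining edges join the demand nodes of agents on opposite sides.
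\end{itemize}
A plan of $C$ is a nonnegative flow on the edges with both ends belonging to $C$, whose total equals the capacity at each demand node of $C$ and is at most the capacity at each supply node. The bundle of $i$ is the restriction of the flow to the set $E_i$ of edges at his demand nodes. The outcome of a schedule is the flow $\sum_k\alpha_ky^k+\sum_i(1-m_i)\w_i$, which satisfies the constraints for $I$. So the market is balanced.

For a group $K$ let $E_K=\bigcup_{j\in K}E_j$. We use two properties.
\begin{itemize}
\item[(E)] A nonnegative flow on $E_K$ that meets the capacity at every demand node of $K$, and exceeds no capacity, extends to an allocation.
\item[(S)] If every edge of $E_K$ used by a plan $y\in F(C)$ has both ends belonging to $K$, and $C\setminus K\neq\emptyset$, then $y$ restricts to a plan of $C\setminus K$.
\end{itemize}
In a two-sided market, (E) holds because the other agents can spend their remaining time alone, and (S) is immediate. In a housing market, (E) holds because the remaining supply in each category equals the demand of the other agents. For (S), the members of $K\cap C$ consume only their own objects, and hence all of them.

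\paragraph{Step 2: full nodes and steady edges.}
Let $K$ be free in a block $(C,y)$ of $x$. Take a schedule as in Definition~\ref{definition:free}, with outcome $\bar x$. Let $R$ be the set of edges in $E_K$ on which $\bar x$ is positive. It contains every edge of $E_K$ used by a plan in the schedule, including $y$. By (S), it is enough to prove that
\begin{equation}\label{eq:goal}
\text{both ends of every edge in $R$ belong to $K$.}
\end{equation}
Replace the plans of any repeated coalition by their weighted average. This changes neither $\bar x$ nor the loads, and preserves the equalities in Lemma~\ref{lemma:free}. So we may assume that the coalitions $C_k$ are distinct. By Lemma~\ref{lemma:free}, $\bar x$ is $K$-efficient.

For a node $v$, let $T(v)$ be the set of indices $k$ such that $v$ belongs to a member of $C_k$. Call $v$ \textit{full} if the flow of $\bar x$ on $E_K$ has total $q_v$ at $v$. The demand nodes of $K$ are full. The idle time of outsiders contributes nothing on $E_K$, so this total is at most $m_iq_v$ at a node of agent $i$. It follows that every full node $v$ belongs to $K$, and that $y^k$ has total $q_v$ on the edges of $R$ at $v$ for every $k\in T(v)$.

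Consider a family $z=(z^k)_k$ of signed flows in which $z^k$ vanishes on an edge $vv'$ unless $k\in T(v)\cap T(v')$. Call the edge $e=vv'$ \textit{steady} in $z$ if $z^k_e$ is constant over $k\in T(v)$ and constant over $k\in T(v')$.

\begin{claim}\label{claim:steady}
Let $e=vv'$, where $v$ is full and $z^k_e$ is constant over $k\in T(v)$. Then $e$ is steady. If the constant is nonzero, then $v'$ belongs to $K$.
\end{claim}

\begin{proof}
If the constant is zero, then $z^k_e=0$ for all $k$. Otherwise $T(v)\subseteq T(v')$. The positive weights $\alpha_k$ sum to one over $T(v)$ and to at most one over $T(v')$. So $T(v)=T(v')$, and the agent to whom $v'$ belongs has load one.
\end{proof}

Every edge of $R$ has a full end and carries positive flow in some $y^k$. By Claim~\ref{claim:steady}, statement \eqref{eq:goal} follows once we show that all edges of $R$ are steady in $(y^k)_k$. For edges in $E_j$ with $j\in K\setminus L$, this holds by Lemma~\ref{lemma:free} and Claim~\ref{claim:steady}. Let $R'$ be the set of the other edges of $R$. Each of them lies in $E_j$ for some $j\in K\cap L$. If $L=\emptyset$, the proof is complete with $P=1$.

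\paragraph{Step 3: the polynomial.}
Let $\Gamma$ be the vector space of signed flows on $R'$ with total zero at every full node. Let $Y$ be the vector space of families $z$ as above, supported on $R'$, such that for every full node $v$ the total of $z^k$ at $v$ is constant over $k\in T(v)$. For $j\in L$ and a signed flow $\gamma$ on $R'$, write $c_j\cdot\gamma=\sum_{e\in E_j\cap R'}c_{je}\gamma_e$. Define linear maps on $\Gamma$ and on $Y$ by
\[
\Phi_c(\gamma)=(c_j\cdot\gamma)_{j\in K\cap L},\qquad
\Psi_c(z)=\big(c_j\cdot z^k-c_j\cdot z^l\big)_{(j,k,l):\ j\in K\cap L\cap C_k\cap C_l}.
\]
Their matrices have entries that are linear in $c$. Apart from $c$, they depend only on $K$, on $R'$, on the set of full nodes, and on the list of distinct coalitions $C_k$. There are finitely many choices of these data. For each choice and each of the two maps, take a minor of largest order that is not identically zero in $c$, or the constant $1$ if there is none. Let $P$ be the product of all these minors.

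Assume from now on that $P(c)\neq0$. Then the ranks of $\Phi_c$ and $\Psi_c$ are the largest attained by any coefficient vector.

\paragraph{Step 4: $\Phi_c$ is injective.}
Let $\gamma\in\Gamma$. For small $t>0$, property (E) extends the flow $\bar x+t\gamma$ on $E_K$ to an allocation. Relative to $\bar x$, this changes the utility of each $j\in K\cap L$ by $t\,c_j\cdot\gamma$, and leaves the bundles of $K\setminus L$ unchanged. Since $\bar x$ is $K$-efficient, the image of $\Phi_c$ contains no unit vector $\mathbf 1_j$.

Suppose that $\Phi_c(\gamma)=0$ and $\gamma_e\neq0$ for some $\gamma\in\Gamma$ and $e\in R'$. Choose $j\in K\cap L$ with $e\in E_j$, and obtain $c'$ from $c$ by adding one to $c_{je}$. Then
\[
\Phi_{c'}(\gamma')=\Phi_c(\gamma')+\gamma'_e\mathbf 1_j\qquad\text{for all }\gamma'\in\Gamma .
\]
Taking $\gamma'=\gamma$ shows that the image of $\Phi_{c'}$ contains $\mathbf 1_j$. It then also contains the image of $\Phi_c$. So $\Phi_{c'}$ has larger rank than $\Phi_c$, a contradiction.

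Thus there is a set $J\subseteq K\cap L$ such that the functionals $\gamma\mapsto c_j\cdot\gamma$, $j\in J$, form a basis of the dual of $\Gamma$. Expanding their determinant multilinearly in the vectors $c_j$, we find edges $e_j\in E_j\cap R'$, $j\in J$, such that the functionals $\gamma\mapsto\gamma_{e_j}$ also form a basis. Call these edges \textit{marked}. Then
\begin{equation}\label{eq:marked}
\text{an element of $\Gamma$ that vanishes on the marked edges is zero.}
\end{equation}

\paragraph{Step 5: all edges are steady.}
Let $Y_0\subseteq Y$ be the subspace of families in which every edge is steady. It lies in the kernel of $\Psi_{c'}$ for every coefficient vector $c'$. Let $c^\circ$ be the vector with $c^\circ_{je_j}=1$ for $j\in J$ and all other entries zero. We show that $\ker\Psi_{c^\circ}=Y_0$.

Let $z\in\ker\Psi_{c^\circ}$, and let $H\subseteq R'$ be the set of edges that are not steady in $z$. The flow on $e_j$ is constant over the coalitions that contain $j$, so no marked edge is in $H$, by Claim~\ref{claim:steady}. Moreover, no full node $v$ meets exactly one edge of $H$. Indeed, the total at $v$ and the flows on all its other edges would be constant over $T(v)$, and Claim~\ref{claim:steady} would make the remaining edge steady.

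Suppose that $H\neq\emptyset$. Then $H$ contains either a cycle, which is even because the graph is bipartite, or a path between two nodes of degree one in $H$, neither of which is full. Assigning $+1$ and $-1$ alternately along this cycle or path gives a nonzero element of $\Gamma$ that vanishes on the marked edges. This contradicts \eqref{eq:marked}. So $\ker\Psi_{c^\circ}=Y_0$.

The rank of $\Psi_c$ is at least that of $\Psi_{c^\circ}$, and $Y_0\subseteq\ker\Psi_c$. Hence $\ker\Psi_c=Y_0$.

Finally, restrict the plans $(y^k)_k$ to $R'$. The edges of $R\setminus R'$ are steady in $(y^k)_k$, so removing them subtracts a constant from the totals at each full node, and a constant from the utilities of each $j\in K\cap L$. By Step~2 and Lemma~\ref{lemma:free}, the restricted family therefore lies in $Y$ and in $\ker\Psi_c=Y_0$. All edges of $R$ are thus steady, which proves \eqref{eq:goal}. \qed

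\section{Proofs of Propositions~\ref{prop:shared} and~\ref{prop:ties}}\label{appendix:limits}

\begin{proof}[Proof of Proposition~\ref{prop:shared}]
Sufficiency follows from Theorem~\ref{theorem:markets}. For necessity, let an object $a$ have at least two owners. There are distinct agents $1,2,3$ such that $1$ and $3$ own some of $a$ and $2$ owns some of an object $b\neq a$. If $a$ has exactly two owners, let $2$ be any third agent. Otherwise, let $2$ be an owner of another object, and choose two other owners of $a$.

Let $\tau$ be the net trade that replaces a small amount of $a$ by the same amount of $b$. Define target bundles
\[
t_1=\w_1+\tau,\qquad t_2=\w_2-\tau,\qquad t_3=\w_3+\tau,\qquad t_i=\w_i\ \text{ for all other }i,
\]
and let $u_i(x_i)=-\|x_i-t_i\|^2$. Each of the coalitions $\{1,2\}$, $\{2,3\}$, and $\{i\}$ for $i\notin\{1,2,3\}$ can give all its members their targets. A strong core allocation must therefore give every agent his target. This is infeasible, because the targets sum to the total endowment plus $\tau$.
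\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ties}]
Consider the following seven agents, where $k\in\{1,2\}$. Objects not listed in the last column have value zero.
\begin{center}
\begin{tabular}{cll}
Agent & Endowment & Value per unit\\ \hline
$0$ & one unit each of $a$ and $b$ & $2$ for $a$; $1$ for $o_1$ and $o_2$\\
$k$ & four units of $o_k$ & $2$ for $a$; $1$ for $p_k$ and $p'_k$\\
$i_k$ & four units of $p_k$ & $1$ for $o_k$\\
$i'_k$ & four units of $p'_k$ & $1$ for $o_k$
\end{tabular}
\end{center}
Strong blocks satisfy the condition trivially, so let $x$ belong to the weak core. By symmetry we may assume that $u_{i_k}(x)\le2$ for both $k$. Put $s_0=3-u_0(x)$ and $s_k=u_k(x)-4$. Since $u_0(x)\le2+x_{0a}$ and $u_k(x)\le4+x_{ka}$, we have
\begin{equation}\label{eq:ties}
s_1+s_2\le1-x_{0a}\le\min\{1,s_0\}.
\end{equation}
Also $s_k\ge0$, since otherwise $k$ and $i_k$ would strongly block by exchanging endowments. Say $s_1\le s_2$.

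Suppose that $s_0>0$. By \eqref{eq:ties} there is $t$ with $s_1<t<\min\{1,s_0\}$. Let the coalition $\{0,1,i_1\}$ give agent $0$ the amounts $1-t$ of $a$ and $1+t$ of $o_1$, give agent $1$ the amounts $t$ of $a$ and $4-t$ of $p_1$, and give the rest to $i_1$. Their utilities are $3-t$, $4+t$ and $3-t$, so this is a strong block, a contradiction.

Hence $s_0=0$. By \eqref{eq:ties}, agent $0$ holds all of $a$, and his other unit consists of $o_1$ and $o_2$. Each agent $k$ has utility $4$ and holds only $p_k$ and $p'_k$. Choose $k$ such that agent $0$ holds some of $o_k$. Then $u_{i_k}(x)+u_{i'_k}(x)<4$. The coalition $\{k,i_k,i'_k\}$ can give all of $p_k$ to $k$, divide $o_k$ so that both $i_k$ and $i'_k$ gain, and complete their bundles with $p'_k$. Its only unaffected member is $k$. The objects that he values equally with those he holds are $p_k$ and $p'_k$, and the coalition owns both.
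\end{proof}

\end{document}
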